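\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\PV}{\textsf{P\&V}}

\title{Multi-Player Bandits: The Non-Oblivious Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$ players who repeatedly choose among $N$ arms, are penalized for colliding, and cannot exchange messages. The known regret bounds for adversarial losses require the losses to be fixed before the game. We let the adversary react to the players' past actions and give each player her own losses. The players detect collisions and share a secret random seed. We prove that for every fixed $N\ge K\ge3$ the minimax regret is $T^{3/5}$, up to logarithmic factors. Thus the $T^{2/3}$ rate of playing in blocks can be beaten, while the centralized $\sqrt T$ rate cannot be reached. A lower bound of order $T^{4/7}$ rules out $\sqrt T$ even for two players. In contrast, if all players face the same losses, regret $\widetilde O(\sqrt T)$ is attainable against the same adversaries.
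\end{abstract}

\section{Introduction}

The losses in a multi-armed bandit (MAB) problem may be stochastic, fixed in advance by an \emph{oblivious} adversary, or chosen by a \emph{non-oblivious} adversary who reacts to the learner. For a single player, all three models have minimax regret of order $\sqrt T$ \citep{auer}.

In a cognitive radio network several players use the same arms. They cannot talk to each other, and players who choose the same arm collide. \citet{alatur} obtained regret $\widetilde O(T^{2/3})$ for this problem with adversarial losses, and asked whether the true rate is $T^{2/3}$ or $\sqrt T$. For an oblivious adversary and losses common to all players, the answer is now known to be $\sqrt T$, up to logarithms \citep{blps,gan}.

This answer leaves out two features of the application. Interference may react to the users' transmissions, and the quality of a channel depends on who uses it. \citet{alatur} suggested that their result extends to non-oblivious adversaries. However, \citet{blps} showed that such adversaries force linear regret on players who have no shared randomness. The remaining question is what players with a shared seed can achieve.

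We show that the answer is neither $T^{2/3}$ nor $\sqrt T$. All the following results are for non-oblivious adversaries.
\begin{itemize}
\item With player-dependent losses, our algorithm has regret $O(K^4N^2T^{3/5}\log^{3/2}T)$ (Theorem~\ref{thm:upper}).
\item Every algorithm has regret $\Omega(T^{3/5})$ if $K\ge3$, and $\Omega(T^{4/7})$ if $K=2$ (Theorem~\ref{thm:lower}). So decentralization costs a power of $T$, even with collision information and unlimited shared randomness.
\item With common losses, as in \citet{alatur}, regret $O(K^{5/2}N\sqrt T\log T)$ is attainable (Theorem~\ref{thm:common}).
\end{itemize}

Our main algorithmic idea is to let the players look ahead. They use the seed to draw a long secret \emph{plan} of future joint actions. As a player sees her losses, she occasionally vetoes the plan, and she is more likely to do so if it often sends her to arms that have just performed badly. A plan that survives is then distributed almost exactly as if it had been drawn using everybody's latest observations. From the adversary's point of view the team keeps learning, although no message is sent and no planned action changes.

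\paragraph{Related Work}
For stochastic multi-player bandits we refer to \citet{rosenski} and the survey of \citet{survey}. Player-dependent stochastic losses were studied by \citet{bistritz} and \citet{shihet}, among others.

For oblivious adversaries and common losses, \citet{blps} obtained $\widetilde O(\sqrt T)$ regret for two players. They also began the study of adversarial losses without collision information, which was continued by \citet{shishen}. \citet{gan} recently obtained $\widetilde O(\sqrt T)$ for any number of players, with neither collision information nor shared randomness. Both $\sqrt T$ algorithms keep all players but one on the same arms for long periods, which a non-oblivious adversary can exploit \citep[see][]{altschuler}. We know of no published rates for non-oblivious adversaries when the players share a seed.

Related trade-offs have been studied for distributed experts \citep{kanade} and for online optimization with few switches. In the latter problem, a non-oblivious adversary forces regret of order $T/\sqrt S$ on a learner with $S$ switches \citep{chen}. This gives $T^{2/3}$ when each switch has unit cost.

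We build on several known ideas. The coordination through deliberate collisions and the use of an idealized metaplayer follow \citet{alatur}. The veto is a form of the rejection step in the shrinking dartboard algorithm \citep{geulen}; see also \citet{agarwal}. That step is normally applied to one repeated action, against an oblivious adversary. We apply it to a whole sequence of unplayed actions and split it among the players. Our loss estimates use implicit exploration \citep{kocak,neu}. The lower bound uses the cut-and-paste argument of communication complexity \citep[see][]{baryossef}; \citet{peng} also use communication complexity against learners facing non-oblivious adversaries. For common losses we use systematic sampling \citep{madow}, and the principle of \citet{bbs} that players with nearly equal estimates can avoid collisions.

\section{Background and Setting}

\subsection{Background}

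Write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. A \emph{matching} is a tuple $J=(J_1,\dots,J_K)$ of distinct arms in $[N]$, and $\M$ is the set of matchings. For a $K\times N$ matrix $W$, put $W(J)=\sum_kW_{k,J_k}$. We often write $e=(k,i)$ for an entry. Given a learning rate $\eta>0$, define
\[
p_W(J)\propto \exp(-\eta W(J)),\qquad
\Phi(W)=-\frac1\eta\log\sum_{J\in\M}\exp(-\eta W(J)).
\]
Let $x_W$ be the matrix of marginals, $(x_W)_{k,i}=\Pr_{J\sim p_W}[J_k=i]$. The function $\Phi$ is concave, and $|\M|\le N^K$ gives
\begin{equation}\label{eq:range}
\Phi(W)-\Phi(0)\le\min_JW(J)+\frac{K\log N}{\eta}.
\end{equation}
We use two standard facts.

\begin{lemma}\label{lem:hedge}
Let $V$ be a $K\times N$ matrix.
\begin{enumerate}
\item[(a)] If $\eta V(J)\ge-1$ for all $J$, then $\Phi(W+V)-\Phi(W)\ge\langle x_W,V\rangle-\eta\,\E_{J\sim p_W}[V(J)^2]$.
\item[(b)] If $0\le\eta V(J)\le\varepsilon/2\le1/2$ for all $J$, then the ratio $p_{W+V}(J)/p_W(J)$ and its inverse both lie in $[1-\varepsilon,1+\varepsilon]$.
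\end{enumerate}
\end{lemma}
\begin{proof}
The left side of (a) equals $-\eta^{-1}\log\E_{J\sim p_W}\exp(-\eta V(J))$. Apply $\exp(-u)\le1-u+u^2$, valid for $u\ge-1$, and then $\log(1+u)\le u$. In (b), the ratio lies between $\exp(-\varepsilon/2)$ and $\exp(\varepsilon/2)$.
\end{proof}

\begin{lemma}[Implicit exploration; \citealp{neu}]\label{lem:ix}
Suppose that $\ell^t\in[0,1]$ and $x^t>0$ are determined by the past, and that given the past the event $A_t$ has probability $x^t$. Let $\gamma>0$ and $\hl^t=\ell^t\ind\{A_t\}/(x^t+\gamma)$. Then, given the past,
\[
\E[x^t\hl^t]\ge x^t\ell^t-\gamma,\qquad \E\exp\big(\gamma(\hl^t-\ell^t)\big)\le1.
\]
For $N$ such finite sequences, indexed by $i$, we have $\E\max_i\sum_t(\hl^t_i-\ell^t_i)\le(\log N)/\gamma$.
\end{lemma}
\begin{proof}
The first claim follows from $x^2/(x+\gamma)\ge x-\gamma$. For the second, put $u=\gamma\ell^t\ind\{A_t\}/x^t$. Then $\gamma\hl^t\le u/(1+u)\le\log(1+u)$, so $\E\exp(\gamma\hl^t)\le1+\gamma\ell^t\le\exp(\gamma\ell^t)$. Iterating over $t$ gives $\E\sum_i\exp(\gamma\sum_t(\hl^t_i-\ell^t_i))\le N$, and Jensen's inequality gives the last claim.
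\end{proof}

\subsection{K-Player Setting with a Non-Oblivious Adversary}

Let $N\ge K\ge2$ and $T\ge3$. In each round $t\in[T]$:
\begin{enumerate}
\item The adversary chooses a loss matrix $\ell^t\in[0,1]^{K\times N}$.
\item Without seeing it, each player $k$ chooses an arm $I^t_k$.
\item A player who shares her arm learns that she collided and pays $1$. A player $k$ who is alone sees and pays $\ell^t_{k,I^t_k}$.
\end{enumerate}
The players observe nothing else. The regret is
\[
R_T=(\text{total paid by all players})-\min_{J\in\M}\sum_{t=1}^T\ell^t(J),
\]
so $|R_T|\le KT$. The losses are \emph{common} if $\ell^t_{k,i}$ does not depend on $k$. One may also allow a player to stay quiet and pay $1$. Our algorithms never do so, and our lower bounds allow it.

\paragraph{Adversary}
The adversary knows the algorithm. It chooses $\ell^t$ as any function of its own coins and of all players' actions before round $t$. In particular, it sees every collision.

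\paragraph{Randomness}
The players have private coins and a shared random seed of unlimited length. The adversary learns about these only through the actions.

\paragraph{Further assumptions}
The players know $K,N,T$ and their own ranks in $[K]$. Ranks can be obtained at additive cost $O(K^2\log T)$ by the procedure of \citet{alatur}, which does not depend on the losses. To analyze the algorithms we put $\ell^t=0$ for $t>T$ and let the last block run to its end.

\section{An Idealized Metaplayer}\label{sec:meta}

Consider a metaplayer who controls all players and sees all their observations. She can draw each joint action from $p_W$, where $W$ is the running sum of the estimates in Lemma~\ref{lem:ix}. The two lemmas then bound her regret by $K(1/\eta+1/\gamma)\log N+(\eta K+\gamma)KNT$, which is of order $\sqrt T$ after tuning.

The natural way to imitate her is to freeze $W$ during blocks of $m$ rounds and exchange observations between blocks. Ignoring $K$, $N$ and logarithms, this gives the bound $1/\eta+\eta mT+T/m$, which is at best of order $T^{2/3}$. The middle term is the price of sampling from an outdated distribution.

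We will instead imitate a metaplayer whose distribution is updated every $K$ rounds. We call such a group of $K$ rounds a \emph{frame}. Let $m$ be a multiple of $K$, and set
\begin{equation}\label{eq:params}
\eta=\frac1{4Km^{3/2}},\qquad\gamma=\frac Km,\qquad\varepsilon=\frac1{\sqrt m}.
\end{equation}
Within a block the real players will not know the current marginals. The metaplayer therefore divides observed losses by the marginals at the start of the block, and removes the resulting bias when the block ends.

\medskip\noindent\textbf{Algorithm 1 (Metaplayer).} Start with $W=0$ and repeat the following block.
\begin{enumerate}
\item Set $\bar x=x_W$ and $Z=0$.
\item For frames $f=1,\dots,m/K$:
\begin{enumerate}
\item Put $x^{(f)}=x_{W+Z}$. In each round $t$ of the frame, play a fresh sample $I^t\sim p_{W+Z}$.
\item Add $z^{(f)}=\sum_{t\text{ in frame }f}z^t$ to $Z$, where $z^t_{k,i}=\ell^t_{k,i}\ind\{I^t_k=i\}/(\bar x_{k,i}+\gamma)$.
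\item Decide by any rule whether to go to step 3 now. The rule must do so if some entry of $Z$ exceeds $m$.
\end{enumerate}
\item For each entry $e$ with $Z_e>0$, draw a frame $f(e)$, choosing $f$ with probability $z^{(f)}_e/Z_e$, and put
\[
D_e=Z_e\left(\frac{\bar x_e+\gamma}{x^{(f(e))}_e+\gamma}-1\right).
\]
Put $D_e=0$ for the other entries. Replace $W$ by $W+Z+D$.
\end{enumerate}

The rounds in step 2(a) are called \emph{play rounds}. Other rounds, with arbitrary actions, may be inserted between the last frame of one block and the first frame of the next.

A frame adds at most $K/\gamma=m$ to each entry of $Z$, so always $0\le Z_e\le2m$. Hence $0\le\eta Z(J)\le\varepsilon/2$. By Lemma~\ref{lem:hedge}(b), every marginal matrix $x=x_{W+Z}$ that arises in a block satisfies
\begin{equation}\label{eq:stable}
|x_e-\bar x_e|\le\varepsilon\bar x_e,\qquad
\left|\frac{\bar x_e+\gamma}{x_e+\gamma}-1\right|\le\varepsilon.
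\end{equation}

Let $B$ be the number of blocks started by round $T$, and let $R^{\rm play}$ be the regret with both sums restricted to play rounds.

\begin{lemma}\label{lem:meta}
For every non-oblivious adversary and every rule in step 2(c),
\[
\E[R^{\rm play}]\le5K^2m^{3/2}\log N+KNm+\frac{2K^2NT}{m}+6K\,\E[B].
\]
\end{lemma}

The idea is that $Z+D$, averaged over the draws in step 3, equals the estimate computed from the true marginals. The correction is applied late. But its entries are $O(\sqrt m)$ and the marginals have moved by a relative $O(1/\sqrt m)$, so the delay costs only $O(K)$ per block. The proof is in Appendix~\ref{app:meta}.

\section{Imitating the Metaplayer without Communication}

We now describe our Plan \& Veto algorithm, \PV. The players round observed losses down to multiples of $1/T$. This costs at most $K$ in regret, so in this section we assume that the losses are such multiples.

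\paragraph{Sweeps}
Suppose that all players know matchings $J^1,\dots,J^K$ for the next $K$ rounds, and that some of them have privately raised a flag. In the $j$-th round of a \emph{sweep}, a player $k$ without a flag plays her own arm $J^j_k$. Every player with a flag plays $J^j_j$, the arm of player $j$.

If there is no flag, the players simply play the $K$ matchings. If there is a flag, every player $j$ without one collides in round $j$. So after the sweep everybody knows whether a flag was raised. In particular, a sweep lets a designated player broadcast one bit.

\paragraph{Plans and vetoes}
At the start of a block the players draw a \emph{plan} $J^1,\dots,J^m$ of independent samples from $p_W$, using a fresh part of the seed. After frame $f$, the last $m'=m-fK$ matchings are still unplayed. Define
\[
n_{k,i}=\#\{s>fK:J^s_k=i\},\qquad b_{k,i}=m'\bar x_{k,i}-3\sqrt{m\log T}.
\]
Player $k$ then \emph{tests} the plan. She vetoes it if $Z_{k,i}>m$ for some $i$. Otherwise, using a private coin, she accepts it with probability
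\begin{equation}\label{eq:accept}
\exp\Big(-\eta\sum_{i}z^{(f)}_{k,i}\,(n_{k,i}-b_{k,i})_+\Big)
\end{equation}
and vetoes it with the remaining probability. This test uses no observations from the current block other than her own.

Subtracting $b_{k,i}$ makes vetoes rare. The count $n_{k,i}$ can be of order $m$, but $n_{k,i}-b_{k,i}$ is typically of order $\sqrt{m\log T}$. Up to factors depending on $K$, $N$ and $\log T$, vetoes occur at rate $\eta\sqrt m\approx1/m$. The regret will be about $1/\eta+T/m\approx m^{3/2}+T/m$, which suggests $m\approx T^{2/5}$.

\paragraph{Exchange}
At the end of a block the players carry out step 3 of Algorithm 1 by broadcasting in a fixed order, with sweeps based on the matching $(1,\dots,K)$.

First, for each entry $e$ in her row, a player broadcasts the total loss she observed on $e$ in the block's play rounds. She also draws $f(e)$ privately and broadcasts it, sending $1$ if $Z_e=0$. Next, for each of the $KN$ announced indices $f$, every player broadcasts her $N$ loss totals over the frames before $f$. Since $W$ and $\bar x$ are known, everybody can now compute $Z$, all the matrices $x^{(f(e))}$, and $D$.

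When $m\le T$, each number sent takes $O(\log T)$ bits. The exchange therefore takes $O(K^3N^2\log T)$ rounds.

\medskip\noindent\textbf{Algorithm 2 (\PV, for player $k$).} Start with $W=0$ and repeat the following block.
\begin{enumerate}
\item Set $\bar x=x_W$, set row $k$ of $Z$ to zero, and lower the flag. Draw the plan from the seed.
\item For frames $f=1,\dots,m/K$:
\begin{enumerate}
\item Run a sweep with the next $K$ matchings of the plan. If any flag was raised, discard this frame's observations and go to step 3.
\item Compute row $k$ of $z^{(f)}$ and add it to row $k$ of $Z$.
\item If $f<m/K$, test the plan. Raise the flag in case of a veto.
\end{enumerate}
\item Run the exchange and replace $W$ by $W+Z+D$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $m$ be the least multiple of $K$ with $m\ge(K^3N^3T)^{2/5}$, and set the parameters by \eqref{eq:params}. Against every non-oblivious adversary, \PV\ satisfies
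\[
\E[R_T]=O\big(K^4N^2\,T^{3/5}\log^{3/2}T\big).
\]
\end{theorem}

The key step is that the $K$ separate tests together update the distribution of the plan.

\begin{lemma}\label{lem:tilt}
Fix $W$, $z^{(f)}$ and the updated matrix $Z$ at a test, and suppose that all entries of $Z$ are at most $m$. Let
\[
Q=p_{W+Z-z^{(f)}}^{\otimes m'},\qquad Q'=p_{W+Z}^{\otimes m'}.
\]
If the unplayed plan has law $Q$, then its law given that all players accept is within total variation distance $KNT^{-8}$ of $Q'$.
\end{lemma}
\begin{proof}
For an unplayed plan $P$, define
\[
w(P)=\exp\Big(-\eta\sum_ez^{(f)}_e(n_e-b_e)\Big).
\]
We have $\sum_ez^{(f)}_en_e=\sum_{s>fK}z^{(f)}(J^s)$, and $b$ does not depend on $P$. Therefore $Q'(P)=Q(P)w(P)/\E_Q[w]$.

Let $\alpha(P)$ be the probability that all players accept. It is the product of \eqref{eq:accept} over $k$. So $\alpha\le w$, with equality on the set $\mathcal G$ of plans with $n_e\ge b_e$ for all $e$. The law given acceptance is $Q''=Q\alpha/\E_Q[\alpha]$. Since $\E_Q[\alpha]\le\E_Q[w]$, we have $Q''\ge Q'$ on $\mathcal G$. The total variation distance is thus
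\[
\sum_P\big(Q'(P)-Q''(P)\big)_+\le Q'(\mathcal G^c).
\]
Under $Q'$, the count $n_e$ is binomial with $m'\le m$ trials. By \eqref{eq:stable} its mean is at least $m'\bar x_e-\sqrt m\ge b_e+2\sqrt{m\log T}$. Hoeffding's inequality gives $Q'(n_e<b_e)\le T^{-8}$, and a union bound over $e$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T^{2/5}\le K^3N^2$, the claim follows from $R_T\le KT$. Assume otherwise. Then $KN\le T$ and $N^2\le m\le T$.

\paragraph{Step 1: Reduction to the metaplayer}
Define an \emph{ideal process} by modifying \PV\ as follows. Whenever all players accept, the unplayed plan is replaced by a fresh sample from $p_{W+Z}^{\otimes m'}$.

Let the \emph{history} consist of the adversary's coins and all past actions, test outcomes and updates. It does not include the unplayed plan. In the ideal process, at the start of each frame without a flag, the unplayed plan given the history consists of independent samples from $p_{W+Z}$. So the ideal process is an instance of Algorithm 1, whose play rounds are the rounds of these frames. Moreover, what happens in such a frame depends on the plan only through that frame's $K$ matchings. At the next test the unplayed plan therefore has the law $Q$ of Lemma~\ref{lem:tilt}, given the history.

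For $0\le t\le T$, let process $t$ make the replacement only at tests held by the end of round $t$. Process $0$ is \PV, and process $T$ is ideal throughout the game. Processes $t-1$ and $t$ agree up to and including the outcome of any test at the end of round $t$. They differ only if all players accept in that test. In this case Lemma~\ref{lem:tilt} lets us couple their unplayed plans to be equal except with probability $KNT^{-8}$. From then on both follow the same rules.

Summing over $t$, the laws of $R_T$ in \PV\ and in the ideal process are within total variation distance $KNT^{-7}$. Their expectations differ by at most $2K^2NT^{-6}\le1$. It remains to analyze the ideal process.

\paragraph{Step 2: The number of blocks}
By \eqref{eq:stable}, each $z^t_e$ has conditional mean at most $2$. Summing over play rounds,
\begin{equation}\label{eq:mass}
\E\sum_t\sum_ez^t_e\le2KNT.
\end{equation}
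A block ends in one of three ways.
\begin{itemize}
\item It completes $m$ play rounds. This happens at most $T/m+1$ times.
\item An entry of $Z$ exceeds $m$. By \eqref{eq:mass}, this happens at most $2KNT/m$ times in expectation.
\item A private coin produces a veto.
\end{itemize}
Given the history at a test, the third event has probability at most $\eta\sum_ez^{(f)}_e\,\E_Q(n_e-b_e)_+$. Under $Q$, the count $n_e$ has standard deviation at most $\sqrt m/2$, and its mean is within $\sqrt m$ of $m'\bar x_e$. Thus $\E_Q(n_e-b_e)_+\le5\sqrt{m\log T}$. By \eqref{eq:mass}, the expected number of these vetoes is at most
\[
10\eta KNT\sqrt{m\log T}=\frac{5NT\sqrt{\log T}}{2m}.
\]
Altogether, $\E[B]\le4KNT\sqrt{\log T}/m$.

\paragraph{Step 3: The regret}
Besides its play rounds, a block contains at most one flagged sweep and one exchange. Each of these rounds adds at most $K$ to the regret, for a total of $O(K^4N^2\log T)$ per block. Lemma~\ref{lem:meta} and $N\le\sqrt m$ now give
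\[
\E[R_T]=O\left(K^2m^{3/2}\log N+\frac{K^5N^3T\log^{3/2}T}{m}\right).
\]
Since $m$ is within a factor of $2$ of $(K^3N^3T)^{2/5}$, both terms are $O(K^{19/5}N^{9/5}T^{3/5}\log^{3/2}T)$.
\end{proof}

\subsection{Implementation}

The players need samples and marginals of distributions $p_W$. The normalizing constant can be computed with $O(2^KKN)$ arithmetic operations, by a dynamic program that goes through the arms and records the set of players already matched. Backtracking gives a sample. Each marginal requires one more such computation, with one player and one arm removed. So \PV\ uses $2^K\mathrm{poly}(N,T)$ operations on real numbers.

\subsection{Common Losses}

With common losses, every player can estimate the whole loss vector herself. She can then run her own copy of the metaplayer, and the team only has to keep the copies close enough to avoid collisions.

\begin{theorem}\label{thm:common}
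For common losses, there is an algorithm with $\E[R_T]=O(K^{5/2}N\sqrt T\log T)$ against every non-oblivious adversary.
\end{theorem}

The algorithm and proof are in Appendix~\ref{app:common}. The exponent is optimal whenever $N>K$. To see this, give $K-1$ arms loss $0$, give two arms independent fair coin flips as losses, and give the rest loss $1$. The players pay at least $T/2$ in expectation, while the best matching pays $T/2-\Omega(\sqrt T)$.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,T_0>0$ with the following property. For all $N\ge K\ge2$ and $T\ge T_0$, there is a randomized non-oblivious adversary against which every algorithm has
\[
\E[R_T]\ge
\begin{cases}
c\,T^{3/5}&\text{if }K\ge3,\\
c\,T^{4/7}&\text{if }K=2.
\end{cases}
\]
This holds even if each player sees her entire row of $\ell^t$ after every round.
\end{theorem}

The adversary leaves only two reasonable matchings. In each block, each of two players may see a trend in favor of one of them. Usually the two trends cancel, but occasionally there is a net trend. No player can tell these cases apart on her own. The team must either miscoordinate in many blocks with no net trend, or fail to profit from the net trends.

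\begin{proof}
\textbf{Two good matchings.}
Let $\nu=\min\{K,3\}$. In each round the adversary chooses numbers $u_1,\dots,u_\nu\in[-2,2]$ and sets
\[
\ell_{k,k}=\frac{2-u_k}{12},\qquad\ell_{k,k+1}=\frac{2+u_k}{12}\qquad(k\le\nu),
\]
where arm $\nu+1$ is read as arm $1$. It sets $\ell_{k,k}=0$ for $k>\nu$, and sets all other losses to $1$.

Let $J^+$ be the matching $k\mapsto k$. Let $J^-$ be obtained from it by moving each of the first $\nu$ players to her next arm on the cycle. With $g=\sum_ku_k$, we have $12\,\ell(J^\pm)=2\nu\mp g$.

Call a round \emph{clean} if the players play $J^+$ or $J^-$, and set $a_t=1$ or $a_t=-1$ accordingly. Otherwise call it \emph{dirty} and set $a_t=0$. Let $d_t$ be the indicator of a dirty round. The matchings $J^\pm$ are the only joint actions in which nobody pays $1$. So the total loss in a dirty round is at least $1\ge(2\nu+6)/12$. Comparing with a mixture of $J^+$ and $J^-$ gives, for every $\mu\in[-1,1]$,
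\begin{equation}\label{eq:gadget}
12R_T\ge\sum_{t=1}^T\big(g_t(\mu-a_t)+6d_t\big).
\end{equation}

\medskip\noindent\textbf{The adversary.}
If $K\ge3$, set $q=\lceil4T^{1/5}\rceil$ and $\kappa=1/2$. If $K=2$, set $q=\lceil2T^{1/7}\rceil$ and $\kappa=1/(5q)$. Choose $T_0$ so that $q\ge60$ and $q^2\le T$ for all $T\ge T_0$. Put
\[
m=q^2,\qquad n=\lfloor T/m\rfloor,\qquad
\rho=\frac1{10q},\qquad r=\frac{60\kappa}{q},\qquad\lambda=\frac\kappa m.
\]
In both cases,
\begin{equation}\label{eq:budget}
r\le\frac12,\qquad4\lambda q\le\frac12,\qquad\frac{\rho rm}2=3\kappa,\qquad
n\rho r^2\le\frac{360\kappa^2T}{q^5}\le\frac18.
\end{equation}

The adversary uses $n$ blocks of $m$ rounds and maintains numbers $\mu_0=0,\mu_1,\dots,\mu_n$. Block $j$ is \emph{live} if $|\mu_{j-1}|\le1/2$. In a block that is not live, all $u_k$ are zero and $\mu_j=\mu_{j-1}$. All $u_k$ are also zero after the last block.

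At the start of a live block, the adversary draws a fresh pair of bits $(\alpha,\beta)$. The pairs $(0,0)$ and $(1,1)$ each have probability $(1-\rho)/2$, and the pairs $(1,0)$ and $(0,1)$ each have probability $\rho/2$. It sets
\[
\sigma=\alpha-\beta,\qquad\mu_j=\mu_{j-1}+r\sigma.
\]
Number the rounds of the block $s=1,\dots,m$, and let $S_s=\sum_{s'\le s}(\mu_{j-1}-a_{s'})$, with $S_0=0$. Let $\tau$ be the first round $s$ that is dirty, or has $|S_s|\ge4q$, or equals $m$. In rounds $s\le\tau$ the adversary plays
\[
u_1=\alpha+\lambda S_{s-1},\qquad u_2=-\beta,\qquad u_3=0\ \text{ (if $K\ge3$)}.
\]
In the rest of the block all $u_k$ are zero. These choices depend only on the adversary's coins and past actions. They are admissible because $|\lambda S_{s-1}|\le1/2$ for $s\le\tau$.

\medskip\noindent\textbf{Reduction to one block.}
The sequence $(\mu_j)$ is a martingale in $[-1,1]$, with $\E[\mu_n^2]\le n\rho r^2\le1/8$. If some block is not live, then $|\mu_n|>1/2$. By Chebyshev's inequality, all blocks are live with probability at least $1/2$.

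Apply \eqref{eq:gadget} with $\mu=\mu_n$. Given the players' randomness and everything up to the end of block $j$, the mean of $\mu_n$ is $\mu_j$. Hence
\begin{equation}\label{eq:blocks}
12\,\E[R_T]\ge\E\sum_{j\text{ live}}G_j,\qquad
G_j=\sum_{s\le\tau}g_s(\mu_j-a_s)+6d_\tau.
\end{equation}
For $s\le\tau$ we have $g_s=\sigma+\lambda S_{s-1}$ and $\mu_j-a_s=(S_s-S_{s-1})+r\sigma$. Also $\sigma g_s\ge|\sigma|/2$, and
\[
\sum_{s\le\tau}S_{s-1}(S_s-S_{s-1})
=\frac12S_\tau^2-\frac12\sum_{s\le\tau}(S_s-S_{s-1})^2\ge\frac12S_\tau^2-2m.
\]
It follows that
\begin{equation}\label{eq:gain}
G_j\ge\sigma S_\tau-2\kappa+6d_\tau+8\kappa\,\ind\{|S_\tau|\ge4q\}+\frac{rm}2|\sigma|\,\ind\{\tau=m\}.
\end{equation}

Fix all the players' randomness and everything before a live block. The four values of $(\alpha,\beta)$ then give four deterministic executions of the block. Call the two with $\sigma=0$ \emph{balanced}. We claim that the mean of $G_j$ over $(\alpha,\beta)$ is at least $\kappa$.

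\medskip\noindent\textbf{Case 1: A balanced execution has $d_\tau=1$.}
In every execution $|S_\tau|\le4q+2\le5q$. By \eqref{eq:gain}, the mean of $G_j$ is at least
\[
-5q\rho-2\kappa+3(1-\rho)\ge1\ge\kappa.
\]

\medskip\noindent\textbf{Case 2: Both balanced executions have $d_\tau=0$.}
Suppose that the four executions have the same joint actions before round $s$ and have not yet stopped. Then the past observations of player $1$ depend only on $\alpha$, and those of player $2$ depend only on $\beta$. The observations of the other players depend on neither bit. The same is therefore true of the actions in round $s$.

Both balanced executions are clean in round $s$. If they play the same matching, then no player's action depends on her bit, and all four executions play that matching. By induction, one of the following holds.

\emph{(i) All four executions have the same joint actions up to a common $\tau$.} Then $S_\tau$ is the same in all four, so $\sigma S_\tau$ has mean zero. If $|S_\tau|\ge4q$, the mean of $G_j$ is at least $6\kappa$. Otherwise $\tau=m$, and by \eqref{eq:budget} the mean is at least $-2\kappa+\rho rm/2=\kappa$.

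\emph{(ii) At the first disagreement, one balanced execution plays $J^+$ and the other plays $J^-$.} This is impossible for $K\ge3$, because player $3$ takes the same action in both and $J^+_3\ne J^-_3$. So $K=2$. In each of the two other executions, one player follows $J^+$ and the other follows $J^-$, and they collide. Both executions stop in this round with $d_\tau=1$ and the same $S_\tau$. Again $\sigma S_\tau$ has mean zero. Since $\kappa=2\rho$ when $K=2$, the mean of $G_j$ is at least $-2\kappa+6\rho=\kappa$.

\medskip
This proves the claim. The expected number of live blocks is at least $n/2$, so \eqref{eq:blocks} gives $\E[R_T]\ge\kappa n/24$. This is of order $T/q^2=\Omega(T^{3/5})$ for $K\ge3$, and of order $T/q^3=\Omega(T^{4/7})$ for $K=2$.
\end{proof}

\noindent\textbf{Remark:} The number $\mu_n$ depends only on the adversary's coins. For any given algorithm we can therefore fix these coins, and one of $J^\pm$, so that the expected regret against that fixed matching obeys the same bound. So the lower bound also holds for pseudo-regret.

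\section{Discussion and Conclusions}

For three or more players with player-dependent losses, the minimax regret against non-oblivious adversaries is $T^{3/5}$, up to logarithmic factors in $T$ and polynomial factors in $K$ and $N$. With common losses and $N>K$ it is $\sqrt T$ in the same sense. The improvement over playing in blocks comes from conditioning a secret plan on private observations. The adversary may see every veto and read every exchange, provided that it cannot read the unplayed plan.

For two players with player-dependent losses, our bounds place the exponent between $4/7$ and $3/5$, and we have not determined it. The difficulty is visible in Case 2(ii): two players can test whether their private bits agree, and pay only when they do not. We have also not optimized the dependence on $K$ and $N$, and our implementation of \PV\ takes time exponential in $K$.

\appendix
\section{Appendix}

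\subsection{Regret analysis for Lemma~\ref{lem:meta} (Metaplayer)}\label{app:meta}

All sums over $t$ are over play rounds. For a round $t$ in frame $f$, write $x^t=x^{(f)}$ and
\[
\hl^t_{k,i}=\frac{\ell^t_{k,i}\ind\{I^t_k=i\}}{x^t_{k,i}+\gamma}.
\]
Given the past and the adversary's coins, $\ell^t$ is fixed and $I^t$ has marginals $x^t$. So Lemma~\ref{lem:ix} applies to every entry. Let $L=\sum_t\ell^t$ and $\widehat L=\sum_t\hl^t$, and let $W^*$ be the final value of $W$.

The matrix $W^*$ is built from $0$ by adding the frame updates $z^{(f)}$ and the corrections $D$ in order. We apply Lemma~\ref{lem:hedge}(a) to each addition.

\paragraph{Frames}
The number $z^{(f)}(J)$ is a sum of $K^2$ nonnegative terms $z^t_{k,J_k}$. By the Cauchy--Schwarz inequality, adding $z^{(f)}$ increases $\Phi$ by at least
\[
\sum_{t\text{ in frame }f}\Big(\langle x^t,z^t\rangle-\eta K^2\sum_ex^t_e(z^t_e)^2\Big).
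\]
By \eqref{eq:stable}, the conditional mean of $x^t_e(z^t_e)^2$ is at most $(x^t_e)^2/(\bar x_e+\gamma)^2\le4$. So the second-order terms total at most $4\eta K^3NT$ in expectation.

\paragraph{Corrections}
Fix a block, and let $x'=x_{W+Z}$ at its end. By \eqref{eq:stable}, $|D_e|\le\varepsilon Z_e\le2\sqrt m$. Thus $\eta|D(J)|\le1$ and $\eta D(J)^2\le K$. Adding $D$ therefore changes $\Phi$ by at least $\langle x',D\rangle-K$.

Given everything before the draws $f(e)$, the mean of $D$ is $\sum_{t\text{ in block}}(\hl^t-z^t)$. With sums over this block,
\[
\sum_t\langle x^t,z^t\rangle+\sum_t\langle x',\hl^t-z^t\rangle
=\sum_t\langle x^t,\hl^t\rangle+\sum_t\langle x'-x^t,\hl^t-z^t\rangle.
\]
By \eqref{eq:stable}, $|x'_e-x^t_e|\le2\varepsilon\bar x_e$ and $|\hl^t_e-z^t_e|\le\varepsilon z^t_e$. The entries of $\bar x$ sum to $K$, so the last sum has absolute value at most $2\varepsilon^2\langle\bar x,Z\rangle\le4K$.

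Summing over all updates gives
\[
\E[\Phi(W^*)]-\Phi(0)\ge\E\sum_t\langle x^t,\hl^t\rangle-4\eta K^3NT-5K\,\E[B].
\]
By \eqref{eq:range} and the first claim of Lemma~\ref{lem:ix},
\begin{equation}\label{eq:learner}
\E\sum_t\ell^t(I^t)\le\E\min_JW^*(J)+\frac{K\log N}\eta+\gamma KNT+4\eta K^3NT+5K\,\E[B].
\end{equation}

\paragraph{The comparator}
We have
\[
\min_JW^*(J)-\min_JL(J)\le\sum_k\max_i(\widehat L-L)_{k,i}+\sum_k\max_i(W^*-\widehat L)_{k,i}.
\]
By Lemma~\ref{lem:ix}, the first sum has mean at most $K(\log N)/\gamma$.

Each entry of $W^*-\widehat L$ is the sum over blocks of $D_e$ minus its conditional mean. These terms are martingale differences with conditional variance at most $4m$, and $B\le T$. Hence $\E[(W^*-\widehat L)_e^2]\le4m\,\E[B]$. For each $k$ it follows that
\[
\E\max_i(W^*-\widehat L)_{k,i}\le\sqrt{4Nm\,\E[B]}\le Nm+\E[B].
\]
Combining this with \eqref{eq:learner} and substituting \eqref{eq:params},
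\[
\E[R^{\rm play}]\le(4K^2m^{3/2}+m)\log N+\frac{K^2NT}{m}+\frac{K^2NT}{m^{3/2}}+KNm+6K\,\E[B].
\]
This implies the lemma.\qed

\subsection{Algorithm and analysis for Theorem~\ref{thm:common} (Common losses)}\label{app:common}

We may assume $N\le\sqrt T$, since otherwise the bound follows from $R_T\le KT$. In this section we set
\[
m=\lceil\sqrt{KT}\,\rceil,\qquad\eta=\frac1{8KNm},\qquad\gamma=\frac{4\log T}{m},\qquad\varepsilon=\frac1{2N}.
\]
Identify a vector $w\in\mathbb R^N$ with the matrix whose rows all equal $w$. Let $\pi_w(i)$ be the probability that a matching drawn from $p_w$ uses arm $i$. These numbers lie in $(0,1]$ and sum to $K$.

\medskip\noindent\textbf{Algorithm 3 (for player $k$).} Start with $w=0$ and repeat the following block.
\begin{enumerate}
\item Order the arms by decreasing $\pi_w$, breaking ties by index. Set a private vector $Z^k=0$.
\item In each of the next $m$ rounds, which we call play rounds:
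\begin{enumerate}
\item Draw $U$ uniformly from $[0,K)$ using the shared seed.
\item Divide $[0,K)$ into consecutive half-open intervals of lengths $\pi_{w+Z^k}(i)$, in the order of step 1. Play the arm $i$ whose interval contains $(U+k)\bmod K$. Thus arm $i$ is played with probability $x_i=\pi_{w+Z^k}(i)/K$.
\item If there was no collision, add $\ell^t_i/(x_i+\gamma)$ to $Z^k_i$.
\end{enumerate}
\item Round $Z^k$ down to multiples of $1/T$ and broadcast it by sweeps. Add the average of the $K$ broadcast vectors to $w$.
\end{enumerate}

We first consider a virtual run, in which each player sees, pays and uses the loss of her arm in every play round, even if she collides.

\paragraph{No collisions}
By Lemma~\ref{lem:ix} and Markov's inequality, a given entry $Z^k_i$ exceeds $2m$ at the end of a given block with probability at most $\exp(-\gamma m)=T^{-4}$. So with probability at least $1-T^{-2}$, no entry ever exceeds $2m$. We show that in this event no play round has a collision.

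Number the arms in the order of step 1, and put $h_i=1-\pi_w(i)$. Then $0\le h_1\le\dots\le h_N$. We have $0\le\eta Z^k(J)\le\varepsilon/2$. Lemma~\ref{lem:hedge}(b), summed over the matchings that do not use arm $i$, gives
\[
(1-\varepsilon)h_i\le1-\pi_{w+Z^k}(i)\le(1+\varepsilon)h_i.
\]
Suppose that two players both choose arm $i$. Their points in $[0,K)$ differ by at least $1$. Let $\pi$ be the vector of lengths of the player with the larger point, and let $\pi'$ be that of the other player. Then
\[
1<\sum_{j\le i}\pi(j)-\sum_{j<i}\pi'(j)
\le1-(1-\varepsilon)h_i+2\varepsilon\sum_{j<i}h_j
\le1-\big(1-(2N-1)\varepsilon\big)h_i\le1,
\]
a contradiction. So the real and virtual runs coincide with probability at least $1-T^{-2}$, and their expected regrets differ by at most $2K/T$.

\paragraph{Regret of the virtual run}
A player's update $\hl$ in one round has at most one nonzero entry. By Lemma~\ref{lem:hedge}(a), it increases $\Phi(w+Z^k)$ by at least
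\[
K\sum_ix_i\hl_i-\eta K\sum_ix_i\hl_i^{\,2}.
\]
By Lemma~\ref{lem:ix}, and since $\E[x_i\hl_i^{\,2}]\le1$, the conditional mean of this quantity is at least $K\big(\sum_ix_i\ell^t_i-(\gamma+\eta)N\big)$.

By concavity, $\Phi(w+\frac1K\sum_kZ^k)\ge\frac1K\sum_k\Phi(w+Z^k)$. Rounding lowers $\Phi$ by at most $K/T$ per block. Let $w^*$ be the final vector. Summing over blocks and using \eqref{eq:range}, the expected total loss in play rounds is at most
\[
\E\min_Jw^*(J)+\frac{K\log N}{\eta}+(\gamma+\eta)KNT+K.
\]
Let $L$ be the sum of the loss vectors over play rounds. The vector $w^*$ is at most the average of the $K$ players' cumulative estimates. So Lemma~\ref{lem:ix} gives $\E\max_i(w^*_i-L_i)\le(\log N)/\gamma$, and hence
\[
\E\min_Jw^*(J)\le\E\min_JL(J)+\frac{K\log N}{\gamma}.
\]
Finally, each block ends with $O(KN\log T)$ broadcast bits. Each bit takes $K$ rounds, and each round costs at most $K$. Therefore
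\[
\E[R_T]=O\left(K^2Nm\log N+\frac{K^3NT\log T}{m}\right)=O\big(K^{5/2}N\sqrt T\log T\big).
\]
This proves the theorem.\qed

\end{document}
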